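# Abductive Explanation-Based Learning from Incomplete Theories: Optimal Convergence in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen proved that abductive explanation-based learning (A-EBL) learns a specialization of size $n$ of a theory with $r$ clauses from $O(\frac1\epsilon\log\frac1\delta+\frac{n\log r}{\epsilon}\log^2\frac{n\log r}{\epsilon})$ examples. His theorem requires that the specialization account for every positive example. We remove both this requirement and the squared logarithm. For an arbitrary distribution of labeled examples, let $\eta$ be the least error of a specialization of size at most $n$ that has no false positives. We give a deterministic algorithm, polynomial-time for tractable theories, that reaches error $\eta+\epsilon$ with false positive probability at most $\epsilon$ from $O((n\log r+\log\frac1\delta)/\epsilon)$ examples. The bound does not depend on $\eta$, whereas earlier bounds of comparable size contain a term $\eta n\log r/\epsilon^2$. The algorithm is also optimal for each individual theory. We determine, up to an absolute constant, the best convergence rate that any learner can guarantee for a given theory, and show that the algorithm attains it.

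**Keywords.** Explanation-based learning, theory specialization, reliable learning, sample complexity, set covering

## 1. Introduction

### 1.1. Motivation

Explanation-based learning turns the proof of an example into a rule. An imperfect theory may offer several proofs, some of which yield wrong rules. The A-EBL algorithm of Cohen (1992) discards the rules that cover negative examples and covers the positive examples greedily with the rest. His main result (Theorem 4) is that

$$O\left(\frac1\epsilon\log\frac1\delta+\frac{n\log r}{\epsilon}\log^2\frac{n\log r}{\epsilon}\right)$$

examples suffice when the unknown concept is exactly a union of rules of total size at most $n$. We call the theory *complete* in this case. Completeness can fail in several ways.

*Missing knowledge.* Some positive examples may have no correct explanation, or no explanation at all.

*Rare cases.* A few rules may cover most of the concept, while an exact description needs very many more.

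*Wrong labels.* Instances outside the concept may be reported as positive.

In each case the useful rules are still *sound*: they cover only positive examples. It is then natural to ask for a hypothesis as good as the best sound specialization of size $n$. Let $\eta$ be the error of that specialization.

The table shows the number of examples needed to reach error $\eta+\epsilon$ at constant confidence. Here $\Lambda=n\log r$. The Winnow bounds were stated for disjunctions of $k$ out of $N$ attributes, for which $\Lambda$ corresponds to $k\log N$.

| Method | Allows $\eta>0$ | Efficient | Order of sample size |
|---|---|---|---|
| A-EBL (Cohen, 1992) | no | yes | $(\Lambda/\epsilon)\log^2(\Lambda/\epsilon)$ |
| Winnow (Littlestone, 1988, 1989) | no | yes | $\Lambda/\epsilon$ |
| Minimizing training error | yes | no | $\Lambda/\epsilon+\eta\Lambda/\epsilon^2$ |
| Randomized Winnow (Auer & Warmuth, 1998) | yes | yes | $\Lambda/\epsilon+\eta\Lambda/\epsilon^2$ |
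| This paper | yes | yes | $\Lambda/\epsilon$ |

This paper makes two contributions. The first is the last line of the table, which improves the earlier bounds by the factor $1+\eta/\epsilon$. In the worst case over theories, incompleteness costs only a constant factor.

The second is a determination of the optimal rate for every theory. With $m$ examples, the least excess error that can be guaranteed has order

$$\frac{d+\sigma(m)+\log(1/\delta)}{m},$$

as long as this is at most one. Here $d$ is the VC-dimension of the class of specializations, and $\sigma(m)$ is a packing parameter defined in Section 3.1. The lower bound holds for all learners, whatever their running time and hypothesis language. The upper bound is attained by one polynomial-time algorithm that knows neither $d$ nor $\sigma$.

### 1.2. Overview

Section 2 states the problem and presents the algorithm, which we call *reliable EBL*, or R-EBL. Section 3 proves the upper and lower bounds. It also treats unknown $n$, slightly unsound rules, and hypotheses that must be plain sets of rules. Related work and open questions follow.

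As in Cohen's paper, the domain theory is a Horn theory. For statements about running time we assume that it is *tractable*, meaning that all proofs of an instance can be listed in polynomial time. The bounds on sample size do not need this assumption. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Reliable EBL

### 2.1. The incomplete theory specialization problem

Fix a theory $T$ with $r\ge2$ clauses and an operationality predicate. Let $X$ be the countable set of instances. Each proof of an instance has an abstract explanation structure, which explanation-based generalization converts into a *rule*. We identify a rule with the set of instances it covers. Its *size* is the number of nodes in the structure.

We use two facts from Cohen (1992, Section 2.6 and the proof of Theorem 3).

* An instance is covered by a rule exactly when one of its proofs yields that rule.
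* There are at most $(r+1)^j$ sets of rules of total size $j$.

Let $\mathcal H$ be the class of unions of rules of total size at most $n$, including the empty union. This is Cohen's class $\mathcal C^{\exists}_{T,\mathcal O}(n)$, and $|\mathcal H|\le(r+1)^{n+1}$. We identify sets with their indicator functions.

Examples $(x,y)$ are drawn independently from an arbitrary distribution $D$ on $X\times\{0,1\}$. For $H\subseteq X$ put

$$D^+(H)=\Pr[x\in H,\ y=1],\qquad D^-(H)=\Pr[x\in H,\ y=0].$$

The error of $H$ is $\mathrm{err}(H)=D^-(H)+D^+(X\setminus H)$. Call $H$ *sound* if $D^-(H)=0$, and let $\eta_n$ be the least error of a sound member of $\mathcal H$.

**Definition 1** *A hypothesis $H$ is* $\epsilon$-reliable *if*

$$D^-(H)\le\epsilon\qquad\text{and}\qquad D^+(X\setminus H)\le\eta_n+\epsilon.$$

*The* incomplete theory specialization problem *is to find such a hypothesis, given the theory, the operationality predicate, the bound $n$ and a sample from $D$.*

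This is the positive reliable learning model of Kalai, Kanade and Mansour (2012), applied to $\mathcal H$. An $\epsilon$-reliable hypothesis has error at most $\eta_n+2\epsilon$. Cohen's setting is the case $\eta_n=0$.

### 2.2. An example

Let the theory consist of two facts $p(b_1)$ and $p(b_2)$, and let $n=1$. Suppose that both instances are positive and have probabilities $\frac12+\epsilon$ and $\frac12-\epsilon$, in unknown order. A learner that must return a member of $\mathcal H$ has to find the likelier instance. This amounts to determining the bias of a coin, and takes $\Omega(1/\epsilon^2)$ examples. A learner that may return both facts has no such difficulty.

R-EBL turns this observation into a general method. Two sound specializations are hard to rank only when each covers many examples that the other misses. In that case a slightly larger hypothesis covers more than either one, and the surplus pays for errors of estimation. Consequently, coverage needs to be estimated and optimized only to within constant factors.

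### 2.3. The greedy step

R-EBL sets aside a block $N$ of examples for screening rules. Let $\mathrm{neg}(R)$ be the number of negative examples of $N$ covered by the rule $R$. Given a tolerance $b\ge0$, call a set of rules *admissible* if

$$\sum_R\mathrm{size}(R)\le n\qquad\text{and}\qquad\sum_R\mathrm{neg}(R)\le b.$$

Let $\mathcal A\subseteq\mathcal H$ be the class of unions of admissible sets. It depends on the sample only through $N$. Our main theorem uses $b=0$, which is the consistency test of A-EBL.

**Lemma 1** *There is a deterministic polynomial-time procedure* greedy *that, given a list of instances with their explanations and with nonnegative weights, returns a member of $\mathcal A$ covering at least $1/10$ of the weight covered by any member of $\mathcal A$.*

**Proof:** Only rules that explain a listed instance can cover any weight, so we take these as candidates. Give $R$ the cost $\max\{\mathrm{size}(R)/n,\ \mathrm{neg}(R)/b\}$. When $b=0$, the second entry is $0$ if $\mathrm{neg}(R)=0$ and infinite otherwise. Discard rules of cost above $1$. Every set of rules of total cost at most $1$ is admissible.

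Choosing such a set is the budgeted maximum coverage problem. Consider two solutions: the best single rule, and the result of adding rules greedily, within the budget, by the ratio of new weight to cost. Khuller, Moss and Naor (1999) show that the better of the two achieves at least $(1-1/e)/2$ of the optimum. We return that solution.

An admissible set has total cost at most $2$, and each of its rules costs at most $1$. Start with its rules in separate groups, and merge two groups whenever their combined cost is at most $1$. At most three groups remain, and one of them covers at least a third of the weight covered by the set. Finally, $(1-1/e)/6>1/10$. ■

### 2.4. The R-EBL algorithm

The algorithm has two stages. The first takes a vote among many outputs of *greedy*. The second adds $s$ further outputs of *greedy*, where $s$ is an absolute constant fixed in the proof of Lemma 6. Samples are sequences, and repeated examples are counted with multiplicity.

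**Algorithm** R-EBL, on a sample of $m$ examples with parameters $n$ and $b$:

1. Let $m_0$ be the largest power of $4$ with $(s+2)m_0\le m$. If there is none, return $\emptyset$.
2. Cut disjoint blocks $N,V,S_1,\dots,S_s$ of $m_0$ examples each from the sample. Use $N$ to define $\mathcal A$.
3. Let $F$ be the average of the functions $\mathrm{vote}(S)$ over all $S$ in the list $\mathrm{sub}(V,\emptyset)$. Put $H_0=\{x:F(x)>1/20\}$.
4. For $i=1,\dots,s$, run *greedy* with unit weights on the positive examples of $S_i$ that lie outside $H_{i-1}$. Call the result $h_i$, and put $H_i=H_{i-1}\cup h_i$.
5. Return $H_s$.

**Subroutine** $\mathrm{vote}(S)$:

1. Give each positive example $x$ of $S$ the weight $w_1(x)=0$.
2. For $j=1,\dots,m^2$, let $v_j$ be the output of *greedy* on the weights $w_j$. Let $w_{j+1}(x)$ be the point of $[0,1]$ nearest to $w_j(x)+\frac1m\left(\frac1{10}-v_j(x)\right)$.
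3. Return the function $f_S=m^{-2}\sum_jv_j$.

**Subroutine** $\mathrm{sub}(A,B)$:

1. If $|A|=1$, return the list whose only entry is $A\cup B$.
2. Otherwise split $A$ into consecutive quarters $A_0,A_1,A_2,A_3$.
3. For $i=1,2,3$, let $B_i$ consist of $B$ and the two quarters among $A_1,A_2,A_3$ other than $A_i$.
4. Return the concatenation of the three lists $\mathrm{sub}(A_0,B_i)$.

The last subroutine is the subsampling scheme of Hanneke (2016).

## 3. Formal analysis of R-EBL

### 3.1. Preliminary definitions

Let $d$ be the VC-dimension of $\mathcal H$. Our second parameter measures how many small and substantially different specializations the theory allows.

**Definition 2** *Let $\sigma(m)$ be the largest integer $u\in\{1,\dots,m\}$ for which there are a sequence of at most $m$ instances and at least $e^{u/16}$ members of $\mathcal H$ such that*

* *each of these members covers at most $u$ terms of the sequence, and*
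* *any two of them differ on more than $u/8$ terms.*

*Instances may be repeated in the sequence. If there is no such $u$, put $\sigma(m)=0$.*

Throughout the analysis we write

$$\xi=\frac{d+\sigma(m)+\ln(2/\delta)}{m}.$$

Since $2^d\le|\mathcal H|$ and $e^{\sigma(m)/16}\le|\mathcal H|$, we have

$$d+\sigma(m)=O(n\log r).\tag{1}$$

By Sauer's lemma, $\mathcal H$ labels $m\ge d\ge1$ instances in at most $(em/d)^d$ ways. Hence also

$$\sigma(m)\le16\,d\ln(em/d).\tag{2}$$

A *vote* is a convex combination $f$ of members of $\mathcal H$. Its *deficit* at $x$ is

$$\ell_f(x)=\max\{0,\ 1-10f(x)\}\in[0,1].$$

### 3.2. Convergence results

#### 3.2.1. Estimating coverage

We first show that $\sigma(m)$ governs the estimation of coverage to within a constant factor.

**Lemma 2** *Fix $W\subseteq X\times\{0,1\}$ and draw $m_0\le m/2$ examples. For $h\in\mathcal H$, let $p(h)$ be the probability that an example lies in $W$ and is covered by $h$. Let $Z(h)$ be the number of such examples drawn. Put $\lambda=\sigma(m)+16\ln(136/\delta)+5$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

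$$m_0\,p(h)\le5Z(h)+\lambda\qquad\text{and}\qquad Z(h)\le5m_0\,p(h)+\lambda.$$

**Proof:** Draw a second sample of size $m_0$, with counts $Z'(h)$. Pair the $i$th examples of the two samples. Exchanging the members of each pair independently with probability $1/2$ does not change the joint distribution. We therefore fix the pairs and use only the randomness of the exchanges. The totals $Z(h)+Z'(h)$ are then fixed.

Let $u$ be an integer with $\sigma(m)<u\le m$. Among the members of $\mathcal H$ with total $u$, choose a maximal family in which any two differ on more than $u/8$ of the drawn examples in $W$. By Definition 2, this family has fewer than $e^{u/16}$ members.

For each member of the family, $Z-Z'$ is a sum of at most $u$ independent random signs. Hoeffding's inequality gives $\Pr[|Z-Z'|\ge u/2]\le2e^{-u/8}$. By maximality, every $h$ with total $u$ differs from some member on at most $u/8$ of these examples. So, except with probability $2e^{-u/16}$, every such $h$ has $|Z(h)-Z'(h)|\le5u/8$. In that case each of its two counts is at most five times the other.

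Sum the failure probabilities over $u>\lambda-5$. The sum is at most $34e^{-(\lambda-5)/16}\le\delta/4$. Outside this event,

$$Z'(h)\le5Z(h)+\lambda-5\quad\text{and}\quad Z(h)\le5Z'(h)+\lambda-5\quad\text{for all }h.\tag{3}$$

Now suppose that the first sample violates the first inequality of the lemma, and select a violating $h$ using that sample alone. The count $Z'(h)$ is binomial, and a binomial variable has a median within $1$ of its mean (Kaas & Buhrman, 1980). So with probability at least $1/2$ we have $Z'(h)\ge m_0p(h)-1$, and then (3) fails. The first inequality therefore fails with probability at most $\delta/2$. The same argument with the event $Z'(h)\le m_0p(h)+1$ handles the second inequality. ■

#### 3.2.2. Analysis of the voting stage

Fix $C\in\mathcal A$. The learner cannot tell which positive examples lie in $C$, so examples outside $C$ may distract *greedy*. The next lemma bounds the damage by the number of such examples that a *single* member of $\mathcal A$ can cover.

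**Lemma 3** *Let $S$ have at most $m$ examples. Suppose that every member of $\mathcal A$ covers at most $q$ positive examples of $S$ outside $C$. Then the deficits of $f_S$ on the positive examples of $S$ in $C$ sum to at most $10(q+1)$.*

**Proof:** Put $a_j(x)=\frac1{10}-v_j(x)$, so that $|a_j(x)|\le1$. For any $w^*\in[0,1]$, the update rule gives

$$(w_{j+1}(x)-w^*)^2\le(w_j(x)-w^*)^2+\frac2m\,a_j(x)(w_j(x)-w^*)+\frac1{m^2}.$$

Summing over the $m^2$ rounds yields $\sum_ja_j(x)(w^*-w_j(x))\le m$. Taking the better of $w^*=0$ and $w^*=1$, we obtain

$$\frac{m^2}{10}\,\ell_{f_S}(x)\le m+\sum_jw_j(x)a_j(x).\tag{4}$$

In the following sums, $x$ ranges over positive examples of $S$. Lemma 1 gives $\sum_xw_j(x)v_j(x)\ge\frac1{10}\sum_{x\in C}w_j(x)$. Hence

$$\sum_{x\in C}w_j(x)a_j(x)\le\sum_{x\notin C}w_j(x)v_j(x)\le q.$$

When (4) is summed over $x\in C$, its right side is therefore at most $m^2+m^2q$. ■

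To pass from the sample to the distribution, we use a standard uniform bound. There is an absolute constant $c_0$ such that, for $t$ independent draws from any distribution on $X$, with probability at least $1-\delta$ every vote $f$ satisfies

$$\mathbb E\,\ell_f\le\frac1t\sum_{i=1}^t\ell_f(x_i)+c_0\sqrt{\frac{d+\ln(1/\delta)}{t}}.\tag{5}$$

This is the Rademacher bound for a bounded Lipschitz function of the convex hull of a VC class (see Boucheron, Bousquet & Lugosi, 2005, Sections 3 and 4). We need it only at constant accuracy.

**Lemma 4** *There is an absolute constant $c_1\ge8$ with the following property. Fix $E\subseteq X$ and draw $a$ examples. With probability at least $1-\delta$, every vote $f$ satisfies*

$$\int_E\ell_f\,dD^+\le\frac{D^+(E)}{200}+\frac2a\sum_x\ell_f(x)+c_1\frac{d+\ln(2/\delta)}a,$$

*where the sum is over the positive examples drawn that lie in $E$.*

**Proof:** Let $\mu=D^+(E)$. The left side is at most $\mu$, so we may assume $\mu a>c_1(d+\ln(2/\delta))$. By the Chernoff bound, the number $t$ of positive examples in $E$ is at least $\mu a/2$, except with probability $e^{-\mu a/8}\le\delta/2$.

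Given $t$, these examples are independent draws from $D$ conditioned on being positive and in $E$. Apply (5) to them with $\delta/2$ in place of $\delta$. Its last term is at most $c_0\sqrt{2/c_1}$, which is at most $1/200$ when $c_1$ is large enough. Multiplying by $\mu$ gives the claim. ■

The next lemma adapts the induction of Hanneke (2016) and of Larsen and Ritzert (2022) to votes with a nonzero training deficit. Keep $\mathcal A$ and $C$ fixed. Let $E(A,B)$ be the set of $x\in C$ at which the average of $\ell_{f_S}(x)$ over $S\in\mathrm{sub}(A,B)$ is at least $1/2$. Call the pair $(A,B)$ *$\kappa$-good* if, for every $S\in\mathrm{sub}(A,B)$, the deficits of $f_S$ on the positive examples of $S$ in $C$ sum to at most $\kappa$.

**Lemma 5** *Let $c_2=200c_1$. Fix $\kappa\ge3$, $\delta\in(0,1)$ and a sequence $B$. Let $A$ consist of $a$ independent examples, where $a$ is a power of $4$. The probability that $(A,B)$ is $\kappa$-good and*

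$$D^+(E(A,B))>c_2\,\frac{\kappa+d+\ln(1/\delta)}a$$

*is at most $\delta$.*

**Proof:** We use induction on $a$, for all $B$ and $\delta$ together. For $a=1$ the right side exceeds $1$. Let $a>1$ and put $z=\kappa+d+\ln(1/\delta)$. Since $\kappa\ge3$, we have $\kappa+d+\ln(12/\delta)\le2z$.

For $i=1,2,3$ write $E_i=E(A_0,B_i)$, and let $\bar\ell_i$ be the average deficit of the votes trained on the entries of $\mathrm{sub}(A_0,B_i)$. We exclude two events for each $i$, each of probability at most $\delta/6$:

* the event in the induction hypothesis for $(A_0,B_i)$, applied conditionally on $B_i$;
* the failure of Lemma 4 for the set $E_i$ and the sample $A_i$.

The second application is valid because $E_i$ does not depend on $A_i$.

Suppose that none of these six events occurs and that $(A,B)$ is $\kappa$-good. Then each $(A_0,B_i)$ is $\kappa$-good, so $D^+(E_i)\le8c_2z/a$. For $j\ne i$, every entry of $\mathrm{sub}(A_0,B_j)$ contains $A_i$. The corresponding vote therefore has total deficit at most $\kappa$ on the positive examples of $A_i$ in $E_i\subseteq C$. Averaging Lemma 4 over these votes gives

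$$\int_{E_i}\bar\ell_j\,dD^+\le\frac{D^+(E_i)}{200}+\frac4a\Big(2\kappa+c_1\big(d+\ln(12/\delta)\big)\Big)\le\Big(\frac{c_2}{25}+8c_1\Big)\frac za.$$

If $x\in E(A,B)$, then $\bar\ell_1(x)+\bar\ell_2(x)+\bar\ell_3(x)\ge3/2$. The largest term, say $\bar\ell_i(x)$, lies between $1/2$ and $1$. Thus $x\in E_i$, and the other two terms sum to at least $1/2$. It follows that

$$D^+(E(A,B))\le2\sum_i\sum_{j\ne i}\int_{E_i}\bar\ell_j\,dD^+\le12\Big(\frac{c_2}{25}+8c_1\Big)\frac za\le\frac{c_2z}a.\qquad■$$

#### 3.2.3. Analysis of the whole algorithm

The vote may still miss a part of $C$ that is much larger than $\xi$. By Lemmas 3 and 5, this happens only if some member of $\mathcal A$ covers a comparable mass of positive examples outside $C$. We now show that the second stage then gains at least as much outside $C$ as it finally misses inside $C$, up to $O(\xi)$.

**Lemma 6** *For a suitable absolute constant $s$, and for every $D$ and $b$, with probability at least $1-\delta$ the output $H$ of R-EBL satisfies*

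$$D^-(H)=O(\xi+b/m)\qquad\text{and}\qquad D^+(H)\ge\max_{C\in\mathcal A}D^+(C)-O(\xi).$$

**Proof:** Take $s=\lceil250(1+100c_2)\rceil$. The claim is trivial if $m<s+2$, and otherwise $m_0=\Omega(m)$. We apply Lemma 2 a total of $s+2$ times and Lemma 5 once, each with confidence parameter $\delta/(s+3)$. Assume that all these applications succeed. The corresponding $\lambda$ satisfies $\lambda/m_0=O(\xi)$.

*False positives.* Apply Lemma 2 to the block $N$ with $W=\{y=0\}$. Every $h\in\mathcal A$ covers at most $b$ negative examples of $N$, so $D^-(h)\le(5b+\lambda)/m_0$. The function $F$ is an average of such sets. By Markov's inequality, $D^-(H_0)\le20(5b+\lambda)/m_0$. Hence

$$D^-(H)\le(20+s)(5b+\lambda)/m_0.$$

*The first stage.* From now on condition on $N$. Let $C$ maximize $D^+$ over $\mathcal A$, and put

$$\omega=\max_{h\in\mathcal A}D^+(h\setminus C).$$

Both $C$ and $\omega$ are now fixed. Apply Lemma 2 to $V$ with $W=\{y=1,\ x\notin C\}$. It shows that every member of $\mathcal A$ covers at most $5m_0\omega+\lambda$ positive examples of $V$ outside $C$. By Lemma 3, the pair $(V,\emptyset)$ is $\kappa$-good for the fixed number $\kappa=10(5m_0\omega+\lambda+1)$.

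If $x\notin H_0$, the average deficit at $x$ is at least $1-10F(x)\ge1/2$. So $C\setminus H_0\subseteq E(V,\emptyset)$, and Lemma 5 gives

$$D^+(C\setminus H_0)\le50c_2\,\omega+O(\xi).\tag{6}$$

*The second stage.* For the final hypothesis $H$, define

$$G=D^+(H\setminus C),\qquad g=\max_{h\in\mathcal A}D^+(h\setminus H).$$

Thus $G$ is the surplus that $H$ has collected outside $C$, and $g$ is the most that one further step could add. Since $h\setminus C\subseteq(h\setminus H)\cup(H\setminus C)$,

$$\omega\le g+G.\tag{7}$$

The block $S_i$ is independent of $H_{i-1}$, so Lemma 2 applies to it with $W=\{y=1,\ x\notin H_{i-1}\}$. Together with Lemma 1, it gives for every $h\in\mathcal A$

$$m_0D^+(h\setminus H_{i-1})\le5Z(h)+\lambda\le50Z(h_i)+\lambda\le250\,m_0D^+(h_i\setminus H_{i-1})+51\lambda.$$

Because $H_{i-1}\subseteq H$, this implies $g\le250D^+(h_i\setminus H_{i-1})+O(\xi)$. The sets $h_i\setminus H_{i-1}$ are disjoint, and they lie in $(H\setminus C)\cup(C\setminus H_0)$. Summing over $i$ and using (6) and (7),

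$$sg\le250\big(G+50c_2(g+G)\big)+O(\xi).$$

Equivalently,

$$(s-12500c_2)\,g\le250(1+50c_2)\,G+O(\xi).$$

By the choice of $s$, the coefficient of $g$ is at least the coefficient of $G$. Hence $g\le G+O(\xi)$. Finally, since $C\in\mathcal A$,

$$D^+(C)-D^+(H)=D^+(C\setminus H)-G\le g-G\le O(\xi).\qquad■$$

Our main result follows.

**Theorem 1** *For every theory, operationality predicate, size bound $n$, distribution $D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the output of R-EBL with $b=0$ is $\epsilon$-reliable for*

$$\epsilon=O\left(\frac{d+\sigma(m)+\log(2/\delta)}m\right).$$

*In particular, the number of examples needed for an $\epsilon$-reliable hypothesis is*

$$O\left(\frac{\min\{n\log r,\ d\log(2/\epsilon)\}+\log(2/\delta)}{\epsilon}\right).$$

Nothing is assumed about the labels, and neither bound involves $\eta_n$.

**Proof:** Let $C$ be a sound member of $\mathcal H$ with error $\eta_n$. With probability one, none of its rules covers a negative example of $N$, so $C\in\mathcal A$. Lemma 6 gives the first claim. The second follows by substituting (1) or (2) and solving for $m$. ■

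#### 3.2.4. A matching lower bound for every theory

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Take any theory, operationality predicate and $n$ with $|\mathcal H|\ge3$, any $m\ge1$, and any $\delta\in(0,1/100]$. For every learner that uses $m$ examples there is a distribution $D$ on which, with probability at least $\delta$, its hypothesis satisfies*

$$\mathrm{err}(H)\ge\eta_n+c\,\min\{1,\xi\}.$$

The learner may be randomized, take unlimited time, and output any subset of $X$. It is not required to control false positives separately.

**Proof:** For a class with at least three concepts, and for $\epsilon\le1/8$ and $\delta\le1/100$, pac-learning requires $\Omega((d+\ln(1/\delta))/\epsilon)$ examples (Blumer et al., 1989; Ehrenfeucht et al., 1989). This gives the lower bound $\Omega(\min\{1,(d+\ln(2/\delta))/m\})$ on a distribution with $\eta_n=0$, and proves the theorem if $\sigma(m)<200$. It remains to prove a lower bound of $\Omega(u/m)$ when $u=\sigma(m)\ge200$.

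Take the sequence $x_1,\dots,x_{m'}$ and the family supplied by Definition 2. At least half of the family assign the same label $y_0$ to $x_1$. Call this subfamily $\mathcal G$. For $h\in\mathcal G$, define $D_h$ as follows.

* Each index $i\le m'$ is chosen with probability $1/(100m)$, and the instance is then $x_i$. If $x_i\in h$, its label is $1$. Otherwise its label is $1$ with probability $1/4$.
* With the remaining probability, the index is $0$ and the example is $(x_1,y_0)$.

The set $h$ is sound for $D_h$, so $\eta_n\le\mathrm{err}(h)$. It is always correct at index $0$. At any other index, disagreeing with $h$ raises the conditional error by at least $1/2$. Therefore

$$\mathrm{err}(H)-\eta_n\ge\frac{|\{i:H(x_i)\ne h(x_i)\}|}{200m}.$$

If the left side is at most $u/(3200m)$, then $H$ differs from $h$ on at most $u/16$ terms. Members of $\mathcal G$ differ on more than $u/8$ terms, so $H$ then identifies $h$.

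Choose $h$ uniformly from $\mathcal G$, and reveal the indices to the learner as well. Let $D_*$ be defined like $D_h$, except that at every index $i\ge1$ the label is $1$ with probability $1/4$. Since $h$ covers at most $u$ terms,

$$\mathrm{KL}(D_h^m\,\|\,D_*^m)\le\frac{u\ln4}{100}.$$

The mutual information between $h$ and the sample obeys the same bound. By Fano's inequality, the probability of identifying $h$ is at most

$$\frac{(u\ln4)/100+\ln2}{u/16-\ln2}<\frac12.$$

So for some $h$, the excess error exceeds $u/(3200m)$ with probability at least $1/2$. ■

### 3.3. Extensions

A-EBL does not need to be told $n$. The next result shows that, if only the total error matters, we can also dispense with it and compete with all sizes at once.

**Theorem 3** *There is a learner that is given only the theory, the operationality predicate, $\delta$ and the sample, makes $O(\log 2m)$ calls to R-EBL, and with probability at least $1-\delta$ returns $H$ such that*

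$$\mathrm{err}(H)\le\eta_n+O\left(\frac{n\log r+\log(2/\delta)}m\right)\qquad\text{for every }n.$$

**Proof:** The claim is trivial when $m=1$ or $\max\{n,\ln(2/\delta)\}>m$, so we ignore these cases. Call an integer $j$ a *level* if $\ln(2/\delta)\le2^j\le2m$, and put $\rho_j=2^j\ln(r+1)/m$. For each level $j$, run R-EBL on the first half of the sample with size bound $2^j$ and $b=0$. Let $U_j$ be the union of the outputs at the levels up to $j$.

Apply Theorem 1 and (1) at level $j$ with confidence parameter $e^{-4\cdot2^j}$. These parameters sum to at most $\delta/2$. Since the $\rho_j$ grow geometrically, we obtain for all levels

$$D^-(U_j)=O(\rho_j),\qquad\mathrm{err}(U_j)\le\eta_{2^j}+O(\rho_j).$$

Let $\hat D^+$ be the empirical version of $D^+$ on the second half of the sample. For levels $i<j$, each of $D^+(U_j\setminus U_i)$ and $\hat D^+(U_j\setminus U_i)$ is at most twice the other plus $O(\rho_j)$. By the Chernoff bounds, this fails with probability at most $2e^{-5\cdot2^j}$. These probabilities also sum to at most $\delta/2$.

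Return the set $U_i$ that maximizes $\hat D^+(U_i)-K\rho_i$, where $K$ is a large absolute constant. Compare it with any other level $j$.

* If $i<j$, then $\hat D^+(U_j\setminus U_i)\le K\rho_j$. Hence $\mathrm{err}(U_i)\le\mathrm{err}(U_j)+O(\rho_j)$.
* If $i>j$, then $\hat D^+(U_i\setminus U_j)\ge K\rho_i/2$. For large $K$ this gives $D^+(U_i\setminus U_j)\ge D^-(U_i)$. Hence $\mathrm{err}(U_i)\le\mathrm{err}(U_j)$.

Now take the least level $j$ with $2^j\ge n$. ■

A positive tolerance $b$ accommodates rules that are slightly unsound. Their false positives are charged with a constant factor, while the uncovered positive examples are still charged with factor one.

**Theorem 4** *Let $C=R_1\cup\dots\cup R_k$ have size at most $n$, and suppose $\sum_iD^-(R_i)\le\nu$. Run R-EBL with $b=\lceil2\nu m+n\ln(2/\delta)\rceil$. With probability at least $1-\delta$,*

$$D^+(X\setminus H)\le D^+(X\setminus C)+O(\xi),\qquad D^-(H)=O\Big(\nu+\xi+\frac{n\log(2/\delta)}m\Big).$$

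**Proof:** The quantity $Y=\sum_i\mathrm{neg}(R_i)$ is a sum of independent variables with values in $[0,n]$, and $\mathbb EY\le\nu m$. The inequality $e^t\le1+2t$ on $[0,1]$ gives $\mathbb Ee^{Y/n}\le e^{2\nu m/n}$. So $Y\le b$, and hence $C\in\mathcal A$, with probability at least $1-\delta/2$. Apply Lemma 6 with $\delta/2$. ■

Finally, one may want a plain set of rules, as A-EBL produces. This costs at most one logarithmic factor. Stopping a greedy cover early is an old device (see Kearns & Li, 1993). The point here is that the bound is again independent of $\eta_n$.

**Theorem 5** *Let $L=\lceil40\ln(2/\epsilon)\rceil$. With $L$ calls to* greedy *one can find a set of rules of total size at most $Ln$ whose union is $\epsilon$-reliable with probability at least $1-\delta$, using*

$$O\left(\frac{n\log r\,\log(2/\epsilon)+\log(2/\delta)}\epsilon\right)$$

*examples.*

**Proof:** Let $N$ be the whole sample, $b=0$ and $H_0=\emptyset$. Perform $L$ rounds of step 4 of R-EBL, each on the whole sample. Let $\hat D^+$ be the empirical version of $D^+$.

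There are at most $|\mathcal H|^{L+1}$ pairs $(h,U)$ in which $h\in\mathcal H$ and $U$ is a union of at most $L$ members of $\mathcal H$. By the Chernoff bounds there is $\zeta=O((Ln\log r+\log(2/\delta))/m)$ such that, with probability at least $1-\delta$, the following hold for all these pairs.

* Each of $D^+(h\setminus U)$ and $\hat D^+(h\setminus U)$ is at most twice the other plus $\zeta$.
* If $U$ covers no negative example, then $D^-(U)\le\zeta$.

In particular $D^-(H_L)\le\zeta$. Let $C$ be a best sound member of $\mathcal H$, and put $\Delta_i=D^+(C)-D^+(H_i)$. By Lemma 1,

$$\Delta_{i-1}\le D^+(C\setminus H_{i-1})\le20\hat D^+(h_i\setminus H_{i-1})+\zeta\le40(\Delta_{i-1}-\Delta_i)+21\zeta.$$

Thus $\Delta_i-21\zeta\le\frac{39}{40}(\Delta_{i-1}-21\zeta)$, and so $\Delta_L\le21\zeta+\epsilon/2$. The stated number of examples makes $\zeta\le\epsilon/42$. ■

### 3.4. Complexity results

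**Theorem 6** *R-EBL runs in time polynomial in the length of its input, including the explanations of the examples. Its hypothesis can be written as a Horn theory of polynomial size.*

**Proof:** The list $\mathrm{sub}(V,\emptyset)$ has $3^{\log_4m_0}\le m$ entries. So there are at most $m^3+s$ calls to *greedy*, and all weights are multiples of $1/(10m)$ in $[0,1]$. Whether a rule covers an example can be read from the explanations of that example.

The set $H_0$ consists of the instances covered by more than a twentieth of a list of at most $m^3$ unions of rules. Introduce a predicate for each union. Also introduce a predicate $q_{i,j}$ stating that at least $j$ of the first $i$ unions cover the instance. Each $q_{i,j}$ is defined by at most two clauses, using $q_{i-1,j}$ and $q_{i-1,j-1}$. The hypothesis is the disjunction of one such predicate with $h_1,\dots,h_s$. ■

### 3.5. Discussion

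Theorems 1 and 2 determine the optimal rate for every theory. Two examples show that neither of the estimates (1) and (2) can be improved in general.

*The bound $n\log r$ is attained.* For $r\ge3$, consider the theory with the fact $p(\mathit{yes})$ and the clauses

$$p(X_i)\Rightarrow p(\mathit{node}(X_1,\dots,X_{r-1})),\qquad1\le i\le r-1,$$

with no operational predicates. For $n\ge2$ it has $(r-1)^{n-1}$ rules of size $n$. Each tests whether one position at depth $n-1$ holds *yes*, and these positions can be filled independently. Put $t=\lfloor(n-1)\log_2(r-1)\rfloor$ and assign a different position to each subset of $\{1,\dots,t\}$. Let instance $i$ hold *yes* exactly at the positions of the subsets containing $i$. These $t$ instances are shattered, so $d=\Omega(n\log r)$. This supplies the factor $\log r$ that is absent from Cohen's lower bound.

*The logarithm in (2) is attained.* Consider a theory of $r$ facts $p(b_1),\dots,p(b_r)$, and let $64n\le m\le r$. Then $d=n$. Put $t=\lfloor\log_8(m/n)\rfloor\ge2$ and $q=4^t$. Form $n$ groups of $q$ facts and repeat each fact $t$ times. This gives a sequence of $nqt\le m$ instances.

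A word in $\{1,\dots,q\}^n$ selects one fact from each group, and so covers $nt$ terms. At most $2^nq^{n/2}$ words lie within Hamming distance $n/2$ of a given word. Hence there are at least $(\sqrt q/2)^n\ge e^{nt/16}$ words at pairwise distance greater than $n/2$. It follows that $\sigma(m)\ge nt=\Omega(d\log(m/d))$.

Under the completeness assumption, the optimal rate is $(d+\log(1/\delta))/m$ (Hanneke, 2016). For an individual theory, then, dropping the assumption can cost a logarithmic factor, and it never costs more.

Apart from Lemma 1 and the estimate (1), the proofs of Theorems 1 and 2 use nothing about rules. For any finite class containing the empty set, *greedy* can be replaced by exhaustive search among the members that cover no negative example of $N$. The two theorems then give the optimal rate of positive reliable learning for that class. In particular, the worst-case sample complexity over such classes of VC-dimension $d$ is $\Theta((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$.

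These are worst-case results over distributions. The lower bound involving $\sigma(m)$ uses random labels outside the best specialization. Our constants are very large, and we report no experiments.

## 4. Related work

### 4.1. Research on learning unions

The set covering approach to pac-learning goes back to Haussler (1988) and Blumer et al. (1989). Winnow (Littlestone, 1988), followed by the conversion of Littlestone (1989), learns sparse disjunctions with an optimal number of examples, using linear threshold hypotheses. The order $n\log r/\epsilon$ is therefore not the new feature of Theorem 1 when $\eta_n=0$.

For $\eta_n>0$, the closest efficient algorithm we know is that of Auer and Warmuth (1998). Its expected number of mistakes is $A+O(\sqrt{A\Lambda}+\Lambda)$, where $A$ counts attribute errors. That result handles errors of both kinds with leading coefficient one. Ours shows that, for independent examples, the square-root term can be removed when the errors are uncovered positive examples.

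### 4.2. Research on reliable learning and abduction

Learning the best rule with one-sided error appears as heuristic learning in Pitt and Valiant (1988). It was developed by Kalai, Kanade and Mansour (2012) and Kanade and Thaler (2014). Juba (2016) studies a closely related model of abduction.

Disjunctions can be learned in these models by keeping every attribute that survives the negative examples. The sample size of that method is linear in the number of attributes, which here is the number of possible rules. To our knowledge, neither the bound of Theorem 1 nor the optimal rate for each class was previously known.

### 4.3. Research on optimal and fast rates

Hanneke (2016) determined the optimal sample complexity in the realizable case, and Larsen and Ritzert (2022) combined his subsampling scheme with boosting. Lemmas 4 and 5 follow their method. Rawal and Zhivotovskiy (2026) show that a majority of three consistent hypotheses is also optimal. In the unrestricted agnostic case, the optimal excess error contains a term of order $\sqrt{\eta d/m}$ (see Hanneke, Larsen & Zhivotovskiy, 2024).

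The subroutine *vote* is boosting with bounded weights in the style of Impagliazzo (1995), analyzed as online gradient descent (Zinkevich, 2003). The parameter $\sigma$ is a one-sided version of the local entropy fixed point of Zhivotovskiy and Hanneke (2018). Lemma 2 and Theorem 2 use the same kinds of packing arguments as their work; see also Kupavskii and Zhivotovskiy (2020). The fast rates of Zhivotovskiy and Hanneke assume bounded noise and a Bayes classifier in the class. We assume neither.

Leaving the class is known to speed up learning under squared loss (Audibert, 2007), and in classification when abstention is allowed (Bousquet & Zhivotovskiy, 2021). For ordinary classification, even deterministic labels do not in general give a fast rate (Ben-David & Urner, 2014). In our analysis the fast rate comes from the surplus argument of Lemmas 3 and 6, which also absorbs the approximation factor of the greedy step.

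## 5. Further work

Our bounds are uniform in $\eta_n$. It would be interesting to determine, for each theory, how the optimal rate passes from $d/m$ at $\eta_n=0$ to $(d+\sigma(m))/m$ in general. Another question is whether the voting stage can be replaced by something simple enough for practical use. Finally, Theorem 4 charges a negative example once for each rule that covers it, which is wasteful when rules overlap heavily.

## 6. Conclusion

Cohen's convergence theorem requires a small set of correct rules that explains every positive example. We have shown that this requirement can be dropped. From $O((n\log r+\log(1/\delta))/\epsilon)$ examples, R-EBL comes within $\epsilon$ of the best sound specialization of size $n$, however much of the data that specialization leaves unexplained. For tractable theories it runs in polynomial time. For every theory with at least three specializations, no learner can guarantee a rate that is better by more than a constant factor.

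## References

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems 20*.

Auer, P. & Warmuth, M. (1998). Tracking the best disjunction. *Machine Learning*, 32.

Ben-David, S. & Urner, R. (2014). The sample complexity of agnostic learning under deterministic labels. In *Proceedings of COLT*.

Blumer, A., Ehrenfeucht, A., Haussler, D. & Warmuth, M. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36.

Boucheron, S., Bousquet, O. & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Bousquet, O. & Zhivotovskiy, N. (2021). Fast classification rates without standard margin assumptions. *Information and Inference*, 10.

Cohen, W. (1992). Abductive explanation-based learning: A solution to the multiple inconsistent explanation problem. *Machine Learning*, 8, 167–219.

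Ehrenfeucht, A., Haussler, D., Kearns, M. & Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17.

Hanneke, S., Larsen, K. G. & Zhivotovskiy, N. (2024). Revisiting agnostic PAC learning. In *Proceedings of FOCS*.

Haussler, D. (1988). Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36.

Impagliazzo, R. (1995). Hard-core distributions for somewhat hard problems. In *Proceedings of FOCS*.

Juba, B. (2016). Learning abductive reasoning using random examples. In *Proceedings of AAAI*.

Kaas, R. & Buhrman, J. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34.

Kalai, A., Kanade, V. & Mansour, Y. (2012). Reliable agnostic learning. *Journal of Computer and System Sciences*, 78.

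Kanade, V. & Thaler, J. (2014). Distribution-independent reliable learning. In *Proceedings of COLT*.

Kearns, M. & Li, M. (1993). Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22.

Khuller, S., Moss, A. & Naor, J. (1999). The budgeted maximum coverage problem. *Information Processing Letters*, 70.

Kupavskii, A. & Zhivotovskiy, N. (2020). When are epsilon-nets small? *Journal of Computer and System Sciences*, 110.

Larsen, K. G. & Ritzert, M. (2022). Optimal weak to strong learning. In *Advances in Neural Information Processing Systems 35*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

Littlestone, N. (1989). From on-line to batch learning. In *Proceedings of COLT*.

Pitt, L. & Valiant, L. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35.

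Rawal, D. & Zhivotovskiy, N. (2026). Majority-of-three is optimal. arXiv:2606.13614.

Zhivotovskiy, N. & Hanneke, S. (2018). Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 742.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*.
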